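# Computational Limits of Channel Allocation in NOMA-based Self-Organizing Networks with Multiple Plays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The access points (APs) of a self-organizing network must learn to share spectrum using limited computation. In the multi-player bandit model of Youssef et al., every AP transmits on exactly $N$ of $M$ channels. Non-orthogonal multiple access (NOMA) lets up to $\beta$ APs share a channel, each earning its own gain divided by the number of occupants. On a fixed network, the regret is polylogarithmic in the horizon. This paper studies what is attainable in polynomial time as the network grows, for $N\le M/2$. We give a distributed polynomial-time algorithm whose regret per timeslot, after a polynomial set-up period, is $\mathcal O(\min\{N,\,M/N+\sqrt\beta\})$. This order is optimal for $3\le\beta\le N+(M/N)^2$, even for a centralized algorithm that knows all gains. The lower bound assumes $\mathsf{NP}\not\subseteq\mathsf{BPP}$, a horizon polynomial in $M$, and $M/N+\min\{\beta,N\}\ge M^\gamma$ for a fixed $\gamma>0$. In particular, the worst case over $N$ is $\Theta(\sqrt M)$ per timeslot for every $3\le\beta\le M$. For $\beta=2$, the regret remains linear under the same assumptions, but $\mathcal O(\log M)$ per timeslot is achievable.

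**Index Terms.** Uncoordinated channel allocation, multi-player bandits with multiple plays, NOMA, hardness of approximation, discrepancy.

## I. Introduction

Dense deployments of access points (APs) make central frequency planning expensive, so the APs of a self-organizing network are expected to learn an allocation from their own feedback. The multi-player multi-armed bandit (MAB) framework measures the cost of this learning by the regret against the best allocation. Regret bounds usually fix the network and let the horizon $T$ grow. For a large network, it also matters whether the best allocation can be approached within a reasonable time.

In [2], payoff-based dynamics are used to learn an optimal allocation when rewards differ across players. In [3], colliding players may also earn non-zero rewards. The authors of [1] extend this approach to non-orthogonal multiple access (NOMA). Each AP selects $N$ of $M$ channels, and a channel supports up to $\beta$ APs. They obtain regret $\mathcal O(\log^{2+\delta}T)$, where $\delta$ is a tuning parameter and the hidden constant involves a mixing time. When each player selects one channel and collisions yield nothing, the algorithm of [4] achieves logarithmic regret with polynomial constants and polynomial computation. It is natural to ask whether the guarantee of [1] can be improved in the same way.

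Computational obstacles are known in other models. In [5], optimal spectrum allocation is shown to be NP-hard on general interference graphs. In [6], NP-hardness and constant-factor approximations are established for players with unequal activation probabilities. Welfare optimization in congestion games with player-specific payoffs is studied in [7], [8]. The model of [1] is more restricted: it has no interference graph, all APs are always active, and a channel is worth the average gain of its occupants. To our knowledge, its approximability has not been determined.

In this paper, we show that the improvement is impossible unless $\mathsf{NP}\subseteq\mathsf{BPP}$, and we quantify the unavoidable loss. Our results assume $N\le M/2$. The lower bounds also assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$, a polynomial horizon, and $M/N+\min\{\beta,N\}\ge M^\gamma$.

- For $\beta\ge3$, every polynomial-time learner has worst-case regret $\Omega(\min\{N,\,M/N+\sqrt{\min\{\beta,N\}}\})$ per timeslot.
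- A distributed polynomial-time learner achieves $\mathcal O(\min\{N,\,M/N+\sqrt\beta\})$ per timeslot after a polynomial set-up period. The two bounds match for $3\le\beta\le N+(M/N)^2$, and for all $\beta\ge3$ when $N\le\sqrt M$.
- For $\beta=2$, the optimal regret per timeslot lies between $\Omega(1)$ and $\mathcal O(\log M)$. Admitting a third AP per channel thus raises the worst case from at most logarithmic to $\Theta(\sqrt M)$.

The proofs build on several known techniques. The first hard instance adapts the dummy jobs of Lenstra, Shmoys and Tardos [9]. The second adapts the discrepancy amplification of Charikar, Newman and Nikolov [10]. The general upper bound uses bitwise rounding [11] and the recent solution of the Komlós problem [12], [13]. The algorithm for $\beta=2$ draws on Beck–Fiala rounding [14] and on the repeated cutting used for necklace splitting in [15]. The passage from offline hardness to linear regret is standard; see, e.g., [16].

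Section II describes the model and Section III the algorithm. Section IV derives the regret bounds from the lemmas of Sections V and VI. Section VII concludes, and the longer proofs appear in the appendices.

## II. System Model

### A. Uncoordinated Channel Allocation

We consider the channel allocation stage of [1]. There are $K$ synchronized APs and $M$ channels. In each timeslot, every AP selects exactly $N$ distinct channels. As in [1], we require $KN\le\beta M$. Throughout, we also assume $1\le N\le M/2$.

AP $k$ has normalized gain $h_{k,m}\in[0,1]$ on channel $m$. If it is one of $k_m$ APs on that channel, its mean reward is $h_{k,m}/k_m$ when $k_m\le\beta$, and zero otherwise. Rewards lie in $[0,1]$ and are independent over time. Each AP knows $M$, $N$ and $\beta$. On each selected channel, it observes its own reward and the count $k_m$.

A channel occupied by a set $S$ of APs therefore has mean sum reward

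$$
f_m(S)=\begin{cases}\dfrac1{|S|}\sum_{k\in S}h_{k,m},&1\le|S|\le\beta,\\[1mm]0,&\text{otherwise.}\end{cases}\tag{1}
$$

An *allocation* $\boldsymbol a=(S_1,\dots,S_M)$ places every AP in exactly $N$ sets. Its value is $W(\boldsymbol a)=\sum_mf_m(S_m)\le M$, and $W^*$ denotes the largest value. The expected regret is

$$
R(T)=TW^*-\mathbb E\sum_{t=1}^TW(\boldsymbol a^t).\tag{2}
$$

### B. Efficient Learners

A possibly randomized learner is *efficient* if its computation in timeslot $t$ is polynomial in $K$, $M$ and $t$. Our lower bounds allow it to be centralized and to know the gains. They hold for any reward law that can be sampled efficiently given its mean, including noiseless rewards.

## III. Proposed Solution

### A. Signaling through Occupancy Feedback

Following the idea of implicit communication in [17], the APs use the counts $k_m$ to exchange bits. An AP sends 0 by selecting $\{1,\dots,N\}$, and sends 1 by replacing channel $N$ with channel $N+1$. If all APs send 0, they learn $K$. Afterwards, the count on either channel $N$ or channel $N+1$ reveals how many APs sent 1. In particular, any one AP can broadcast a bit while the others send 0.

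### B. Proposed Algorithm

**Algorithm 1**

1. **Ranking phase.** The APs learn $K$. While $u\ge1$ APs are unranked, each of them sends 1 with probability $1/u$, and the ranked APs send 0. If exactly one AP sends 1, it takes the next rank.
2. **Exploration phase.** For each pair $(k,m)$, during $\lceil M^2\ln(2KM)\rceil$ timeslots, AP $k$ includes $m$ among its channels and all other APs avoid $m$. AP $k$ rounds its sample mean on $m$ to the nearest multiple of $1/M$ and broadcasts it.
3. **Allocation phase.** Every AP applies the deterministic procedures of Section V to the common estimates and keeps the best resulting allocation.
4. **Exploitation phase.** The APs play this allocation in all remaining timeslots.

## IV. Regret Analysis

### A. Regret of the Proposed Algorithm

By Lemmas 1–3 below, the allocation phase loses at most $G$ on its input gains, where, for an absolute constant $C$,

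$$
G=\begin{cases}0,&\beta=1,\\ C\min\{N,\log M\},&\beta=2,\\ C\min\{N,\,M/N+\sqrt\beta\},&\beta\ge3.\end{cases}\tag{3}
$$

**Theorem 1.** *For $N\le M/2$, Algorithm 1 is efficient and satisfies, for every $T$,*

$$
R(T)\le(G+5)\,T+\mathcal O\big(KM^4\log(KM)\big).
$$

*Proof.* Each ranking attempt succeeds with probability at least $1/e$. The first two phases thus take $\mathcal O(KM^3\log(KM))$ timeslots in expectation, each costing at most $M$.

By Hoeffding's inequality and a union bound, all rounded estimates are within $2/M$ of the gains with probability at least $1-1/M$. On this event, the value of every allocation is estimated within 2, so exploitation loses at most $G+4$ per timeslot. The complementary event adds at most 1 to the expected loss per timeslot. ∎

### B. Regret of Any Efficient Learner

Define

$$
\Lambda=\begin{cases}1,&\beta=2,\\ \min\big\{N,\ M/N+\sqrt{\min\{\beta,N\}}\big\},&\beta\ge3.\end{cases}\tag{4}
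$$

**Theorem 2.** *Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$. There is an absolute constant $c>0$ with the following property. Let $N\le M/2$, $\beta\ge2$ and $T$ be polynomially bounded positive integer functions of $M$, computable in time polynomial in $M$. Suppose that, for some $\gamma>0$ and all large $M$,*

$$
M/N+\min\{\beta,N\}\ge M^\gamma.\tag{5}
$$

*Then, for every efficient learner and infinitely many $M$, some network with these parameters has $R(T)\ge c\Lambda T$.*

*Proof.* Take an instance of size $q_0$ of the NP-hard matching problem in Section VI. For any $Q\ge q_0$, disjoint copies give an equivalent instance of size $q\in[Q/2,Q]$. Let $M$ be a sufficiently large polynomial in $q_0$, and put $n=\min\{\beta,N\}$.

- If $M/N\ge\sqrt n$, then (5) gives $2(M/N)^2\ge M^\gamma$. We can therefore apply Lemma 4 with $q=\Theta(M/N)$. This case includes $\beta=2$.
- Otherwise, (5) gives $2n\ge M^\gamma$, and we can apply Lemma 5 with $q=\Theta(n)$.

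In either case we obtain a network and rational numbers $U$ and $g$, with $g\ge4c\Lambda$ for a suitable absolute $c$. A YES instance gives $W^*=U$. A NO instance gives $W^*\le U-g$ with probability at least $0.99$.

Suppose an efficient learner has $R(T)<c\Lambda T$ on all networks with $M$ large. Simulate it for $T$ timeslots, and accept if it ever plays an allocation of value above $U-g$. On a YES instance, rejection requires a loss of at least $g$ in every timeslot, which has probability at most $1/4$. A NO instance is accepted with probability at most $0.01$. The simulation takes polynomial time, so $\mathsf{NP}\subseteq\mathsf{BPP}$, a contradiction. ∎

### C. Comparison of the Bounds

Under the assumptions of Theorem 2, the set-up term of Theorem 1 is negligible for $T\ge\beta M^6$. The two theorems then give Table I.

**Table I.** Optimal worst-case regret per timeslot of efficient learners.

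| APs per channel | Channels per AP | Regret per timeslot |
|---|---|---|
| $\beta=2$ | any $N$ satisfying (5) | between $\Omega(1)$ and $\mathcal O(\log M)$ |
| $\beta\ge3$ | $N\le\sqrt M$ | $\Theta(N)$ |
| $\beta\ge3$ | $\sqrt M\le N\le M/\sqrt\beta$ | $\Theta(M/N)$ |
| $3\le\beta\le N$ | $M/\sqrt\beta\le N\le M/2$ | $\Theta(\sqrt\beta)$ |

For $3\le\beta\le M$, we always have $G\le2C\sqrt M$, while $N=\lfloor\sqrt M\rfloor$ gives $\Lambda=N$. The worst case over $N$ is therefore $\Theta(\sqrt M)$.

**Remark.** Theorem 2 is compatible with the bound of [1], which fixes the network and lets $T$ grow. It does restrict the hidden constant. Let $\Delta$ be the difference between the two largest values of $W$. The proof uses the regret guarantee only on YES instances, and those of Lemma 4 have $\Delta=\Omega(1/M)$. Hence, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient learner has regret $\mathrm{poly}(K,M,1/\Delta)\,T^{1-\eta}$ for a fixed $\eta>0$, even when $N=1$ and $\beta=2$.

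## V. Allocation Phase

In this section, the gains are known rational numbers.

### A. Plans

A *plan* assigns to each channel a possibly empty set of at most $\beta$ APs. Let $d_k$ be the number of sets containing AP $k$, and let $D$ be the number of empty sets. The plan is *feasible* if

$$
d_k\le N\le d_k+D\qquad\text{for all }k.\tag{6}
$$

A feasible plan yields an allocation of at least the same value: AP $k$ adds $N-d_k$ of the empty channels, which may become overloaded. Conversely, emptying the overloaded channels of an allocation gives a feasible plan of the same value. Thus $W^*$ is also the largest value of a feasible plan.

**Lemma 1.** *An allocation of value at least $W^*-N$ can be found in polynomial time. If $\beta=1$, an optimal allocation can be found in polynomial time.*

*Proof.* Compute a maximum-weight assignment with at most one AP per channel and at most $N$ channels per AP. Its value is at least $W^*$, because keeping only the best AP on each channel never lowers the value. Emptying any $N$ channels ensures (6). If $\beta=1$, no emptying is needed, since $D\ge KN-\sum_jd_j\ge N-d_k$. ∎

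This proof also shows that the problem would be easy if APs could use fewer than $N$ channels. The hardness comes from the requirement in [1] of exactly $N$ plays.

### B. Linear Relaxation

A *fractional plan* $\pi$ gives each channel a probability distribution $(\pi_{m,S})_{|S|\le\beta}$. Write $W(\pi)$, $d_k(\pi)$ and $D(\pi)$ for the corresponding expectations. The relaxation maximizes $W(\pi)$ subject to (6), so its optimum is at least $W^*$.

An optimal solution with polynomial support can be found in polynomial time. For $0\le j\le\min\{\beta,K\}$, use the variables $\alpha_{m,j}=\Pr(|S_m|=j)$ and $\alpha_{k,m,j}=\Pr(k\in S_m,|S_m|=j)$, subject to

$$
\sum_j\alpha_{m,j}=1,\qquad0\le\alpha_{k,m,j}\le\alpha_{m,j},\qquad\sum_k\alpha_{k,m,j}=j\,\alpha_{m,j}.
$$

The objective and (6) are linear in these variables. Moreover, a vector in $[0,1]^K$ with integer sum $j$ decomposes efficiently into a convex combination of at most $K+1$ indicators of $j$-sets.

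We will use the following operation. To *reserve* $\sigma\le M/2$, mix $\pi$ with the all-empty plan, giving the latter weight $2\sigma/M$. This increases no $d_k$ and loses at most $2\sigma$ in value. Since $M-N\ge M/2$, for every $s\ge0$,

$$
d_k+D\ge N-s\ \text{ before}\quad\Longrightarrow\quad d_k+D\ge N-s+\sigma\ \text{ after.}\tag{7}
$$

### C. Rounding

**Lemma 2.** *For every $\beta$, an allocation of value at least $W^*-\mathcal O(M/N+\sqrt\beta)$ can be found in deterministic polynomial time.*

*Proof.* The argument is in Appendix A. ∎

**Lemma 3.** *For $\beta=2$, an allocation of value at least $W^*-\mathcal O(\log M)$ can be found in deterministic polynomial time.*

*Proof.* The argument is in Appendix B. ∎

## VI. Hard Instances

### A. Source Problem and Prices

An instance of three-dimensional matching of size $q$ consists of disjoint $q$-element sets $X,Y,Z$ and triples $\mathcal T\subseteq X\times Y\times Z$. By Petrank's theorem [18], there are constants $B$ and $\varepsilon_0>0$ for which it is NP-hard to distinguish the following cases, even when every element lies in at most $B$ triples.

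- **YES:** there are $q$ disjoint triples.
- **NO:** every family of disjoint triples has size at most $(1-\varepsilon_0)q$.

We may assume that every element lies in some triple, so $q\le|\mathcal T|\le Bq$.

Both constructions are analyzed by giving each AP a real *price* $\lambda_k$. The *score* of a set $S$ on channel $m$ is $f_m(S)+\sum_{k\in S}\lambda_k$. Let $\phi_m$ be the largest score over all sets, including empty and overloaded ones. Let $r_m(S)\ge0$ be $\phi_m$ minus the score of $S$. Because every AP is used exactly $N$ times, every allocation satisfies

$$
W(\boldsymbol a)=U-\sum_mr_m(S_m),\qquad U=\sum_m\phi_m-N\sum_k\lambda_k.\tag{8}
$$

All gains not specified in a construction are zero. The APs with positive gain on a channel are its *natives*. To *pad* a collection of at least $N$ channels, we add filler APs of price zero. Each filler has gain 1 on exactly $N$ of these channels, and each channel gets one or two fillers.

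### B. The Two Constructions

The first construction makes a constant fraction of the choices in a matching problem costly. With three APs per channel, the total cost can be of order $N$.

**Lemma 4.** *Let $\beta\ge2$ and $M\ge(B+3)qN$. From a matching instance of size $q$, one can construct in polynomial time a network and numbers $U,g$ such that $W^*=U$ in the YES case and $W^*\le U-g$ in the NO case. Here $g=\Omega(\min\{N,q\})$ if $\beta\ge3$, and $g=\Omega(1)$ if $\beta=2$. In the YES case, $\Delta=\Omega(1/q)$.*

*Proof.* The construction is in Appendix C. ∎

In the second construction, each of many channels has two equally good sets of occupants. Choosing between them so that every AP has exactly $N$ plays is a discrepancy problem.

**Lemma 5.** *There is an absolute constant $C_0$ such that the following holds when $\min\{\beta,N\}\ge C_0q$. From a matching instance of size $q$, one can construct in randomized polynomial time a network with gains in $\{0,\frac12,1\}$ and numbers $U$ and $g=\Omega(\sqrt q)$. In the YES case, $W^*=U$. In the NO case, $W^*\le U-g$ with probability at least $0.99$.*

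*Proof.* The construction is in Appendix D. ∎

## VII. Conclusion

We studied how closely efficient learners can approach the best NOMA channel allocation over polynomial horizons. Under the assumptions of Theorem 2, the regret is linear as soon as channels can be shared. Its rate is $\Theta(\min\{N,M/N+\sqrt\beta\})$ for $3\le\beta\le N+(M/N)^2$, and at most logarithmic in $M$ for $\beta=2$. The exact rate remains open for $\beta=2$, and for $N>\sqrt M$ when $\beta$ is much larger than $N+(M/N)^2$.

## Appendix A: Proof of Lemma 2

We use the algorithmic Komlós theorem: there are an absolute integer $\kappa$ and a deterministic polynomial-time algorithm that, given rational vectors of Euclidean norm at most 1, finds a signed sum of $\ell_\infty$ norm at most $\kappa$. This is [13, Theorem 1.1] in the real-arithmetic model. Polynomial bit complexity is due to Li; see [13, Section 1.2]. For bounded $\beta$, the classical theorem of [14] suffices in its place.

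Put $\kappa_1=6\kappa+1$ and $\delta=2\kappa_1\lceil\sqrt\beta\rceil$. If $\delta>N/6$, Lemma 1 proves the claim. Otherwise, start from an optimal fractional plan.

**Step 1: creating slack.** Let $a_k$ be the total mass on the singleton $\{k\}$, and put $s_k=d_k-a_k$. Call $k$ an *owner* if $a_k>N/2$. There are at most $2M/N$ owners.

Let $\epsilon=4\delta/N$. On every channel, each set $S$ with $|S|\ge2$ gives a fraction $\epsilon$ of its mass, in equal parts, to the singletons of its members. By (1), the value is unchanged. Each $d_k$ decreases by at least $\epsilon s_k/2$ and by at most $\epsilon N=4\delta$. Every non-owner now satisfies

$$
d_k\le a_k+(1-\epsilon/2)(N-a_k)\le N-\delta.
$$

Next, reserve $6\delta$, and call the result $\pi$. By (7),

$$
W(\pi)\ge W^*-12\delta,\qquad d_k(\pi)+D(\pi)\ge N+2\delta.\tag{9}
$$

Also, $d_k(\pi)\le N$ for owners and $d_k(\pi)\le N-\delta$ for the other APs.

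**Step 2: rounding.** A nonempty set $S$ has *class* $i$ if $4^i\le|S|<4^{i+1}$. Associate with $(m,S)$ a vector having the following coordinates:

- the value $f_m(S)$;
- the indicator that $S$ is empty;
- for each pair $(k,i)$, the number $2^{-i}$ if $S$ contains $k$ and has class $i$, and zero otherwise.

Its squared norm is at most 5. We select one set per channel so that the sum of the selected vectors is within $\kappa_1$ of its expectation under $\pi$ in every coordinate.

First round the masses to multiples of $2^{-p}$, keeping each channel's total equal to one. For $p$ logarithmic in the support size, the error is at most 1. Then proceed for $t=p,\dots,1$, as in [11]. On each channel, an even number of masses are odd multiples of $2^{-t}$. Pair them up. The vector differences of the pairs have norm at most 6. Apply the Komlós algorithm to all these differences, and move mass $2^{-t}$ within each pair in the direction of its sign. All masses become multiples of $2^{-(t-1)}$, with an error of at most $6\kappa2^{-t}$. The final masses are integers, and the total error is at most $\kappa_1$.

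Consequently, $W$ and $D$ change by at most $\kappa_1$. The number of class-$i$ sets containing $k$ changes by at most $\kappa_12^i$. Hence $d_k$ changes by at most $\kappa_1\sum_{4^i\le\beta}2^i\le\delta$. By Step 1, condition (6) now holds, except that owners may have $d_k>N$.

**Step 3: repairing the owners.** Keep the class labels from Step 2. While an owner $k$ has $d_k>N$, its count in some class exceeds its count under $\pi$. Delete $k$ from a set of that class. At most $\kappa_12^i+1$ deletions of $k$ occur in class $i$.

Deleting $j$ members from a set $S$ lowers its value by at most $j/|S|$. The cost per owner is therefore at most

$$
\sum_{i\ge0}(\kappa_12^i+1)4^{-i}\le2\kappa_1+2.
$$

Deletions do not decrease $D$, so the resulting plan is feasible. The total loss is at most $12\delta+\kappa_1+(4\kappa_1+4)M/N$. ∎

## Appendix B: Proof of Lemma 3

We may assume $M\ge408$, since otherwise any allocation suffices.

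### A. The Cost of Separating a Pair

Take an optimal fractional plan. Let $p_k\ge0$ and $w_k\ge0$ be optimal multipliers of the constraints $d_k\le N$ and $d_k+D\ge N$, and put $w=\sum_kw_k$. By duality, the sets used on channel $m$ maximize

$$
f_m(S)+\sum_{k\in S}(w_k-p_k)+w\,\mathbb I(S=\emptyset)\tag{10}
$$

over $|S|\le2$. The optimum of the relaxation is the sum of these maxima plus $N\sum_k(p_k-w_k)$. It is thus at least $(M-N)w$. It is also at most $M$, so

$$
\sum_kw_k\le2.\tag{11}
$$

Suppose the pair $\{u,v\}$ is used on channel $m$. Comparing it with its two singletons in (10) gives

$$
|h_{u,m}-h_{v,m}|/2\le\max\{w_u,w_v\}.\tag{12}
$$

We call $w_k$ the *weight* of AP $k$. The *leader* of a pair is its member of larger weight, with ties broken by index. By (12), replacing a pair by either singleton loses at most the weight of its leader.

### B. The Rounding System

Reserve 204 and call the result $\pi$, so that $d_k(\pi)+D(\pi)\ge N+204$. Treat its nonzero masses as variables in $[0,1]$. We also use slack variables in $[0,1]$, called *tokens*, which contribute no value. The equations are as follows.

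- For each channel, its set variables sum to 1.
- For each AP $k$, the variables of sets containing $k$, together with the tokens of $k$, sum to $\lceil d_k(\pi)\rceil$.
- The variables of empty sets, together with one token, sum to $\lceil D(\pi)\rceil$.

Initially each AP has one token. The right-hand sides never change. We use two operations that preserve all equations.

To *re-solve*, fix every variable that is 0 or 1, and move the others to a vertex maximizing the value. This loses nothing. Afterwards, the columns of the fractional variables are linearly independent.

To *detach* $k$ from a fractional pair $\{k,k'\}$, replace its variable by a new variable for $\{k'\}$ on the same channel and a new token of $k$. Both receive the old variable's value. This loses at most the weight of the pair's leader.

Initially all APs are *active*. We gradually deactivate them, while ensuring that every fractional pair has an active leader.

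Form a bipartite graph whose nodes are equations. One side contains the channel equations. The other contains the equations of inactive APs and the empty-set equation. Every fractional variable occurs in at most one node on each side. We regard it as an edge, with a *free end* on each side where it occurs in no node. Discard isolated nodes. All remaining degrees are at least two, because the right-hand sides are integers.

Splitting the graph at nodes of degree at least three partitions its edges into paths and cycles, which we call *chains*.

**Claim.** *After re-solving with $n$ active APs, there are at most $2n$ free ends and at most $3n$ chains.*

To see this, let there be $F$ edges, $V$ nodes, $P$ free ends and $L$ components that are cycles. On the fractional variables, the node equations of each such cycle are dependent, because the graph is bipartite. Independence of the columns therefore gives $F\le V-L+n$. Since $2F=\sum_v\deg v+P$,

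$$
\sum_v(\deg v-2)+P+2L\le2n.
$$

This bounds $P$. The number of chains is $\frac12\big(P+\sum_{\deg v\ge3}\deg v\big)+L$. It is at most $3n$, because $\deg v\le3(\deg v-2)$ when $\deg v\ge3$. The claim follows.

### C. One Phase

A phase starts by re-solving, with $n\ge1$ active APs. Call the $\lceil n/2\rceil$ active APs of smallest weight *light*. A fractional pair is *marked* if its leader is light. While the number $\mu$ of marked pairs exceeds $50n$, perform the following round.

Put $\ell=\lceil\mu/(20n)\rceil\ge3$. Traverse each chain, starting a cycle at an arbitrary node. Select every $\ell$-th marked edge, unless it is the last edge of the chain. Both ends of a selected edge are nodes of degree two, so its pair has an inactive member. Detach that member. This *cuts* the edge into two unmarked edges, each with a free end. There are at most $20n$ cuts. Then re-solve.

We show that the round halves $\mu$. The cuts divide the chains into pieces with at most $\ell$ marked edges each. At most $6n$ pieces are the first or last piece of a chain. Every other piece is an entire component, namely a path with two free ends.

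Consecutive variables on such a path sum to one. After re-solving, they are therefore all integral or all fractional. By the bound on free ends, at most $n$ of these paths remain fractional. The new number of marked pairs is thus at most

$$
7n\ell\le7\mu/20+7n\le\mu/2.
$$

Since $\mu\le MK^2$ and $K\le2M$, a phase has $\mathcal O(\log M)$ rounds.

Once $\mu\le50n$, fewer than $n/4$ light APs lead more than 200 fractional pairs. Hence at least $n/4$ light APs lead at most 200. Detach each of these APs from the fractional pairs that it leads, and deactivate it. This ends the phase.

When no AP is active, re-solve once more. By the claim, all variables are then integral, so they define a plan.

### D. Value and Feasibility

The reservation costs at most 408. By (11), all deactivations together cost at most 400.

Order the weights as $w_{(1)}\ge\dots\ge w_{(K)}$. In a phase with $n$ active APs, a round costs at most $20n\,w_{(\lfloor n/2\rfloor+1)}$. Each phase removes at least a quarter of the active APs, so

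$$
\sum_{\text{phases}}n\,w_{(\lfloor n/2\rfloor+1)}\le4\sum_{t=1}^Kw_{(\lfloor t/2\rfloor+1)}\le8\sum_kw_k\le16.
$$

The total loss is therefore $\mathcal O(\log M)$.

An AP has one initial token and receives at most 200 at deactivation. Afterwards, it is detached only when its node has degree two. Its degree never increases, and each such detachment turns one of its variables into a token. It therefore has at most 203 tokens in total.

The final plan thus satisfies $d_k(\pi)-203\le d_k\le\lceil d_k(\pi)\rceil\le N$ and $D\ge D(\pi)-1$. By the reservation, it is feasible. All steps take polynomial time. ∎

## Appendix C: Proof of Lemma 4

### A. Construction

Create an *element AP* for each member of $X\cup Y$. For each $z\in Z$ lying in $t_z$ triples, create $t_z-1$ *blockers*. If $\beta\ge3$, also divide $Z$ into $J=\lceil q/N\rceil$ groups of size at most $N$, and create one *weak AP* per group. Put

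$$
\theta=\frac1{(B+3)(P+8)},\qquad P=\begin{cases}3J,&\beta\ge3,\\2q,&\beta=2.\end{cases}
$$

Each triple $(x,y,z)$ has a channel with the following natives.

| Native | Gain | Price if $\beta\ge3$ | Price if $\beta=2$ |
|---|---|---|---|
| element APs $x$ and $y$ | $1-8\theta$ | $0$ | $\theta$ |
| each blocker of $z$ | $1$ | $-7\theta$ | $-6\theta$ |
| the weak AP $a$ of the group of $z$ | $1-14\theta$ | $3\theta$ | absent |

Every element AP and blocker also has $N-1$ *private* channels. A weak AP whose group has size $j$ has $N-j$ private channels. On a private channel, the corresponding AP is the only native and has gain 1.

So far there are at most $(B+2)q$ APs and at most $(B+2)qN$ channels. At least $N$ channels remain, and we pad them.

The product $KN$ is the sum of three terms: the number of private channels, the number of filler plays, and $|\mathcal T|+2q$. If $\beta=2$, the last term is $|\mathcal T|+q$. Since $q\le|\mathcal T|$, we have $KN\le\beta M$ in both cases.

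### B. Scores

A channel has at most $B+2$ natives, and the positive prices sum to $P\theta$. A set that is empty, is overloaded, or contains a non-native therefore scores at most

$$
1-\frac1{B+3}+P\theta=1-8\theta.\tag{13}
$$

On a triple channel, write the score of any other set as $1-s\theta$. For $\beta\ge3$, the cases are as follows.

| Set | $s$ |
|---|---|
| one blocker alone, or $\{x,y,a\}$ | $7$ |
| $\{x\}$, $\{y\}$, $\{x,y\}$, $\{x,a\}$ or $\{y,a\}$ | $8$ |
| $\{a\}$ | $11$ |
| exactly one blocker, with other natives | at least $4+7-3=8$ |
| two or more blockers, possibly with others | at least $14-3=11$ |

For $\beta=2$, a single blocker and $\{x,y\}$ both have $s=6$. A single element AP has $s=7$, a blocker with an element AP has $s=9$, and two blockers have $s=12$.

Thus the maximizers on a triple channel are the single blockers and one *matching set*, which is $\{x,y,a\}$ for $\beta\ge3$ and $\{x,y\}$ for $\beta=2$. By (13), the only maximizer on a private channel is its native alone. On a padded channel, the maximizers are the nonempty sets of natives. On every channel, every other set has $r_m(S)\ge\theta$.

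### C. The Two Cases

In the YES case, give each of the $q$ disjoint triples its matching set. Give the other $t_z-1$ channels of each $z$ distinct blockers, and give every remaining channel its natives. Each AP has exactly $N$ plays, and every set is a maximizer. By (8), $W^*=U$ and $\Delta\ge\theta=\Omega(1/q)$.

Now consider any allocation. Call a channel *spoiled* if its set is not a maximizer, and let $b$ be the number of spoiled channels.

Suppose that none of the triple channels of $z$, and none of the private channels of its blockers, is spoiled. Each of its $t_z-1$ blockers then occupies at most one triple channel. Hence some triple channel of $z$ carries its matching set. Pick one such triple for every such $z$.

An element AP with $j$ spoiled private channels belongs to at most $j+1$ picked triples. Discarding at most $j$ of them removes its conflicts. Each spoiled channel accounts for at most one missing or discarded triple, so at least $q-b$ disjoint triples remain.

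In the NO case, it follows that $b\ge\varepsilon_0q$. By (8), we may take $g=\varepsilon_0q\theta$. For $\beta\ge3$, we have $P+8\le22\max\{1,q/N\}$, so $g=\Omega(\min\{N,q\})$. For $\beta=2$, we have $P+8\le10q$, so $g=\Omega(1)$. ∎

## Appendix D: Proof of Lemma 5

### A. Construction

Put $C_1=\lceil128(\ln(B+1)+5)\rceil$ and $C_0=\max\{B,6C_1+2\}$. Identify each of $X,Y,Z$ with $\{1,\dots,q\}$, and draw independent uniform subsets $I_1,\dots,I_{C_1q}$ of this set.

For each side $E\in\{X,Y,Z\}$ and each $j$, create two *test APs*, labeled $(E,I_j)$ and $(E,E\setminus I_j)$. Their total number is $K_0=6C_1q\le\beta-2$. Each has price $1/(2K_0)$.

For a triple $\tau$, let $A_\tau$ consist of the test APs $(E,I)$ for which the element of $\tau$ in $E$ belongs to $I$. Then $|A_\tau|=K_0/2$. Create a channel for $\tau$ on which the members of $A_\tau$ have gain $1/2$.

Since $|\mathcal T|\le N\le M/2$, at least $N$ channels remain. Call them *background* channels, and pad them. In addition, give each test AP $(E,I)$ gain 1 on exactly

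$$
N-(|\mathcal T|-q+|I|)\tag{14}
$$

background channels. This number lies between 0 and $N$. Counting plays gives

$$
KN\le K_0|\mathcal T|+(K_0+2)(M-|\mathcal T|)\le\beta M.
$$

### B. Scores

A triple channel has two *reference sets*: $A_\tau$ and the set of all test APs. A background channel has one: its native test APs. Let $\operatorname{dist}_m(S)$ be the Hamming distance from the set of test APs in $S$ to the nearest reference set. We claim that

$$
r_m(S)\ge\frac{\operatorname{dist}_m(S)}{8K_0}.\tag{15}
$$

On a triple channel, both reference sets score $3/4$. Suppose $S$ contains a fraction $u$ of $A_\tau$ and a fraction $v$ of the other test APs. Its value is at most $1/(2(1+v))$, and its prices sum to $(u+v)/4$. Its score is therefore below $3/4$ by at least

$$
\frac{1-u}4+\frac{v(1-v)}{4(1+v)}\ge\frac{1-u+\min\{v,1-v\}}{16}=\frac{\operatorname{dist}_m(S)}{8K_0}.
$$

On a background channel, the set of all natives has value 1. Suppose $S$ omits $i$ native test APs and includes $j$ non-native test APs. Then $f_m(S)\le1-j/(K_0+2)$. Its score is below that of the native set by at least

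$$
\frac j{K_0+2}+\frac{i-j}{2K_0}\ge\frac{i+j}{8K_0},
$$

where we used $K_0\ge6$. These comparisons identify the largest scores and prove (15).

### C. The Two Cases

In the YES case, use $A_\tau$ on the channels of the $q$ disjoint triples, all test APs on the other triple channels, and the natives on each background channel. Test AP $(E,I)$ is absent from exactly $q-|I|$ triple channels. By (14), it has exactly $N$ plays. All sets maximize their scores, so $W^*=U$.

In the NO case, take any allocation and choose a nearest reference set on each channel. Let $\mathcal T'$ consist of the triples for which $A_\tau$ is chosen. For each element $e$, let $\omega_e$ be the number of triples of $\mathcal T'$ containing $e$, minus one. Thus $\omega_e\in\{-1,\dots,B-1\}$.

Test AP $(E,I)$ belongs to $N-\sum_{e\in E\setminus I}\omega_e$ of the chosen reference sets, but to exactly $N$ sets of the allocation. Summing over complementary test APs and using the triangle inequality gives, for each side $E$,

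$$
\sum_m\operatorname{dist}_m(S_m)\ge\sum_{j=1}^{C_1q}\Big|\sum_{e\in I_j}\omega_e-\sum_{e\in E\setminus I_j}\omega_e\Big|.\tag{16}
$$

Suppose that $\nu$ elements have $\omega_e\ne0$. Then $|\mathcal T'|\ge q-\nu$. Deleting the triples that contain these elements leaves at least $q-(B+1)\nu$ disjoint triples. Hence $\nu\ge\varepsilon_0q/(B+1)$. Some side therefore has at least $\varepsilon_1q$ nonzero entries, where $\varepsilon_1=\varepsilon_0/(3(B+1))$.

It remains to bound (16) for all such vectors simultaneously. Fix $\omega\in\{-1,\dots,B-1\}^q$ with at least $\varepsilon_1q$ nonzero entries. Each term of (16) is the absolute value of a sum $\xi$ with independent uniform signs. We have $\mathbb E\xi^2\ge\varepsilon_1q$ and $\mathbb E\xi^4\le3(\mathbb E\xi^2)^2$, so the Paley–Zygmund inequality gives

$$
\Pr\big(|\xi|\ge\sqrt{\varepsilon_1q}/2\big)\ge3/16.
$$

By Hoeffding's inequality, at least $C_1q/8$ terms are this large, except with probability $e^{-C_1q/128}$. A union bound over at most $(B+1)^q$ vectors leaves a failure probability of at most $e^{-5q}<0.01$.

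Outside this event, (8), (15) and (16) show that every allocation satisfies

$$
U-W(\boldsymbol a)\ge\frac1{48C_1q}\cdot\frac{C_1q}8\cdot\frac{\sqrt{\varepsilon_1q}}2=\frac{\sqrt{\varepsilon_1q}}{768}.
$$

Take $g$ to be a rational number between half of this bound and the bound itself. ∎

## References

[1] M.-J. Youssef, V. V. Veeravalli, J. Farah, C. Abdel Nour, and C. Douillard, "Resource allocation in NOMA-based self-organizing networks using stochastic multi-armed bandits," arXiv:2101.06340, 2021.

[2] I. Bistritz and A. Leshem, "Distributed multi-player bandits – a game of thrones approach," in *Proc. NeurIPS*, 2018.

[3] A. Magesh and V. V. Veeravalli, "Decentralized heterogeneous multi-player multi-armed bandits with non-zero rewards on collisions," *IEEE Trans. Inf. Theory*, 2022.

[4] C. Shi, W. Xiong, C. Shen, and J. Yang, "Heterogeneous multi-player multi-armed bandits: Closing the gap and generalization," in *Proc. NeurIPS*, 2021.

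[5] M. Lelarge, A. Proutiere, and M. S. Talebi, "Spectrum bandit optimization," arXiv:1302.6974, 2013.

[6] S. Arroues-Paykin, E. Boursier, and V. Perchet, "Approximating optimal policies in heterogeneous asynchronous multi-player bandits," arXiv:2610.18514, 2026.

[7] D. Chakrabarty, A. Mehta, V. Nagarajan, and V. Vazirani, "Fairness and optimality in congestion games," in *Proc. ACM EC*, 2005.

[8] L. Blumrosen and S. Dobzinski, "Welfare maximization in congestion games," *IEEE J. Sel. Areas Commun.*, 2007.

[9] J. K. Lenstra, D. B. Shmoys, and É. Tardos, "Approximation algorithms for scheduling unrelated parallel machines," *Math. Program.*, vol. 46, 1990.

[10] M. Charikar, A. Newman, and A. Nikolov, "Tight hardness results for minimizing discrepancy," in *Proc. SODA*, 2011.

[11] L. Lovász, J. Spencer, and K. Vesztergombi, "Discrepancy of set-systems and matrices," *European J. Combin.*, vol. 7, 1986.

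[12] S. Guo, E. X. Fang, and J. Lu, "Vector balancing via directional total variation," arXiv:2609.11189, 2026.

[13] S. Guo, E. X. Fang, and J. Lu, "Vector balancing in polynomial time," arXiv:2609.23540, 2026.

[14] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Appl. Math.*, vol. 3, 1981.

[15] N. Alon and A. Graur, "Efficient splitting of necklaces," in *Proc. ICALP*, 2021.

[16] "Bandits with single-peaked preferences and limited resources," arXiv:2510.09425, 2025.

[17] E. Boursier and V. Perchet, "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits," in *Proc. NeurIPS*, 2019.

[18] E. Petrank, "The hardness of approximation: Gap location," *Comput. Complexity*, vol. 4, 1994.
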